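# Generalization from Local Smoothness without the Hessian

Claude

*Autonomous unpublished manuscript*

## Abstract

PAC-Bayes bounds for smooth minima usually grow with the Hessian at the solution. They control a randomly perturbed model, unless further assumptions are made about unseen data. We show that both features can be removed. For an arbitrary bounded loss, we bound the generalization gap of the unperturbed model, assuming only that the averaged training loss has a Lipschitz Hessian near the solution. The bound needs no convexity and contains no Hessian. It implies the main theorem of Wang, Keskar, Xiong and Socher (2018), and the method extends to every prior. We also prove a matching lower bound and find the exact leading constant of the worst-case gap.

**Keywords:** generalization, PAC-Bayes, Lipschitz Hessian, derandomization, lower bounds.

## 1. Introduction

Neural networks often predict well even though their hypothesis spaces are large enough to fit noise. Different solutions in the same space can also behave very differently on test data. It is therefore natural to look for guarantees based on the training loss near the solution that was found.

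On the empirical side, Keskar et al. (2017) relate sharp minima to poor test performance. Dinh et al. (2017) show that re-parameterization can change sharpness without changing the predictor, and Wen et al. (2023) exhibit flat solutions that fail to generalize.

On the theoretical side, Dziugaite and Roy (2017) and Neyshabur et al. (2017) express flatness through PAC-Bayes perturbations. Wang et al. (2018) make the second-order structure explicit. They bound the expected loss of a perturbed model using the Hessian of the training loss, its Lipschitz constant, and the parameter scales. Later work normalizes the curvature (Tsuzuku et al., 2020) or uses the full spectrum (Yang et al., 2022).

Guarantees for the unperturbed model have used additional hypotheses. Foret et al. (2021) assume that perturbation does not decrease the expected loss. Banerjee et al. (2020) use margins and the structure of the predictor. Zhang et al. (2024) and Lemire Paquin et al. (2026) assume smoothness on individual examples, including unseen ones. This leaves the following question:

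*What is the best guarantee that follows from local smoothness of the training loss alone?*

We answer it in the setting of Wang et al. (2018). With $m$ parameters and $n$ samples, the gap of the unperturbed model is governed by the length $(\rho m\sqrt n)^{-1/3}$, where $\rho$ is the Lipschitz constant of the Hessian. The Hessian itself is not needed (Theorem 7). This follows from an inequality that holds for every prior (Theorem 6). The bound is optimal up to an absolute constant when the neighborhood is small relative to the parameter range (Theorem 9). For fixed $\rho>0$ and growing $n$, the worst-case gap is $(1+o(1))\sqrt{m\log n/(12n)}$ (Theorem 10).

## 2. A Smooth Minimum with a Hidden Spike - A Toy Example

Let $z$ be Bernoulli with mean $\theta$, fix $a\in[0,1]$, and for $w\in[-1,1]$ set
$$l(w,z)=\tfrac12aw^2+\tfrac12z\,\mathbf 1\{w=0\}.$$
If every training example equals $0$, the training loss is a parabola with Hessian $a$. The expected loss has a spike of height $\theta/2$ at the minimizer. A perturbation with a density never meets the spike, so a bound on the perturbed loss does not control the minimizer. A Taylor expansion of the expected loss is also unavailable.

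Two observations suggest a way forward. First, the gap does not depend on $a$, because the curvature is common to both losses. Second, the spike stays hidden only with probability $(1-\theta)^n$. If this is at least $\delta$, then $\theta\le\log(1/\delta)/n$.

Section 3 recalls the earlier bounds. Section 4 turns the two observations into a general inequality, and Section 5 applies it to uniform and truncated Gaussian perturbations. Section 6 proves optimality. The longer proofs are in the appendix.

## 3. Background on Model Generalization

Let $S=(z_1,\dots,z_n)$ be an i.i.d. sample. Let $l(w,z)\in[0,1]$ be a jointly measurable loss, with $w\in\mathbb R^m$. Write
$$L(w)=\mathbb E_z\,l(w,z),\qquad \hat L(w)=\hat L_S(w)=\frac1n\sum_{k=1}^n l(w,z_k).$$
Norms are Euclidean or operator norms, and $\delta\in(0,1)$. For a vector $\kappa$ with positive entries, let $B(\kappa)=\prod_i[-\kappa_i,\kappa_i]$.

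### 3.1 PAC-Bayes

Let $\bar Y$ be the mean of $n$ independent copies of $Y$, where $\eta>0$ and $\eta|Y|\le n$. Since $e^x\le1+x+x^2$ for $x\le1$,
$$\mathbb E\exp\big(\pm\eta(\bar Y-\mathbb EY)\big)\le\exp(\eta^2\,\mathbb EY^2/n).\tag{1}$$
This gives a standard PAC-Bayes bound (compare McAllester, 2003; Catoni, 2007).

**Lemma 1.** *Fix a prior $\pi$ and $0<\eta\le n$. With probability at least $1-\delta$, every distribution $Q$ satisfies*
$$|\mathbb E_Q(L-\hat L)|\le\frac{KL(Q\|\pi)+\log(2/\delta)}{\eta}+\frac\eta n\,\mathbb E_QL.$$

**Proof.** By (1) and $l^2\le l$, each of the two variables $\int\exp(\pm\eta(L-\hat L)-\eta^2L/n)\,d\pi$ has mean at most one. Apply Markov's inequality to both, and then use $\mathbb E_Qf\le KL(Q\|\pi)+\log\int e^f d\pi$. ∎

### 3.2 Hessian-Based Bounds

A twice differentiable function $g$ is *$\rho$-Hessian Lipschitz* on a convex set if $\|\nabla^2g(x)-\nabla^2g(y)\|\le\rho\|x-y\|$ there. For $w$ and $w+u$ in that set, Lemma 1 of Nesterov and Polyak (2006) gives
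$$\big|g(w+u)-g(w)-\nabla g(w)^Tu-\tfrac12u^T\nabla^2g(w)u\big|\le\tfrac\rho6\|u\|^3.\tag{2}$$
Let $u$ be a centered perturbation with covariance $\Sigma$, and put $H=\nabla^2\hat L(w)$. Combining (2) with a PAC-Bayes bound leads to
$$\mathbb E_uL(w+u)-\hat L(w)\le\frac12\operatorname{tr}(H\Sigma)+\frac\rho6\mathbb E\|u\|^3+\frac{KL(w+u\|\pi)+\log\frac1\delta}{\eta}+\frac\eta{2n}.\tag{3}$$
Diagonal, trace and log-determinant bounds come from balancing the trace term against the divergence. For uniform perturbations, this gives the theorem we improve.

**Theorem 2 (Wang et al., 2018).** *Fix $\tau,\gamma,\epsilon$, and put $\kappa_i=\gamma|w_i|+\epsilon$. With probability at least $1-\delta$, the following holds whenever $|w_i|+\kappa_i\le\tau_i$ for all $i$ and $\hat L$ is convex and $\rho$-Hessian Lipschitz on $w+B(\kappa)$:*
$$\mathbb E_uL(w+u)\le\hat L(w)+O\left(\sqrt{\frac{m+\sum_i\log(\tau_i/\sigma_i^*)+\log(1/\delta)}{n}}\right).$$
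*Here $u$ is uniform on $B(\sigma^*)$, and*
$$\sigma_i^*=\min\Big(\kappa_i,\ \big[\sqrt{mn}\,(H_{ii}/3+\rho\sqrt m\,\kappa_i/9)\big]^{-1/2}\Big).$$

## 4. Local Smoothness of the Training Loss

### 4.1 An Approximate Smoothness Assumption

We allow a small error in the smoothness condition, so the training loss need not even be continuous.

**Definition 3.** A function $f$ is *$(\rho,\zeta)$-smooth* on a convex set $N$ if $\sup_N|f-g|\le\zeta$ for some $g$ that is $\rho$-Hessian Lipschitz on $N$.

In this section we fix a prior $\pi$, a tolerance $\zeta\ge0$, and a closed convex set $D=-D$ with nonempty interior. These do not depend on the sample. A *perturbation* is a random vector $u\in D$ with $\mathbb Eu=0$ and $\mathbb E\|u\|^3<\infty$. Its coordinates may be dependent.

### 4.2 Cancelling the Hessian

Let $u'$ be an independent copy of $u$, and define
$$A_1f=\mathbb Ef(w+u),\qquad A_2f=\mathbb Ef\Big(w+\frac{u+u'}2\Big),\qquad \Lambda f=f(w)+A_1f-2A_2f.$$
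Averaging two copies halves the covariance, so $2A_2-A_1$ has no second-order bias. This is the classical device of Richardson extrapolation and the jackknife (Quenouille, 1956).

**Lemma 4.** *If a bounded measurable $f$ is $(\rho,\zeta)$-smooth on $w+D$, then $|\Lambda f|\le\frac\rho3\mathbb E\|u\|^3+4\zeta$.*

**Proof.** A quadratic polynomial $q$ with Hessian $H$ has $A_1q=q(w)+\frac12\operatorname{tr}(H\Sigma)$ and $A_2q=q(w)+\frac14\operatorname{tr}(H\Sigma)$. Hence $\Lambda q=0$. The triangle inequality, exchangeability and $\mathbb Eu'=0$ give
$$\mathbb E\|u+u'\|^3\le2\,\mathbb E\big[\|u\|\,\|u+u'\|^2\big]=2\,\mathbb E\|u\|^3+2\,\mathbb E\|u\|\,\mathbb E\|u\|^2\le4\,\mathbb E\|u\|^3.$$
For $g$ as in Definition 3, inequality (2) now gives $|\Lambda g|\le\frac\rho6(1+2\cdot\frac48)\mathbb E\|u\|^3$. Finally, $|\Lambda(f-g)|\le4\zeta$. ∎

### 4.3 Connecting Generalization and Smoothness

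Lemma 4 applies to $\hat L$, but we also need $\Lambda L$ to be small. To obtain this, we show that smoothness seen on the training sample has a fair chance of recurring. For a fresh sample $S'$, let
$$p(w,\rho)=\mathbb P^*\big(\hat L_{S'}\text{ is }(\rho,\zeta)\text{-smooth on }w+D\big),$$
where $\mathbb P^*$ denotes outer probability.

**Lemma 5.** *With probability at least $1-\delta/2$, for all $w$ and $\rho\ge0$ such that $\hat L$ is $(\rho,\zeta)$-smooth on $w+4D$,*
$$p(w,\rho)\ge\big(\delta\,\pi(w+D)/8\big)^2.$$

The variable $\Lambda\hat L_{S'}$ concentrates around $\Lambda L$. By Lemmas 4 and 5 it is small with probability at least $p(w,\rho)$, which forces $\Lambda L$ to be small too. The cost is of order $\log(1/\pi(w+D))$, and this is at most $KL(w+u\|\pi)$.

**Theorem 6.** *Fix $0<\eta\le n/16$. With probability at least $1-\delta$, for all $w$ and $\rho\ge0$ such that $\hat L$ is $(\rho,\zeta)$-smooth on $w+4D$, and for all perturbations $u$,*
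$$|L(w)-\hat L(w)|\le\rho\,\mathbb E\|u\|^3+11\zeta+\frac{10K}{\eta}+\frac{8\eta W}{n},\tag{4}$$
*where $K=KL(w+u\|\pi)+\log(8/\delta)$ and $W=\hat L(w)+\mathbb E_u\hat L(w+u)\le2$.*

Lemma 5 and Theorem 6 are proved in Appendices A and B. For a fixed number $K_0$, the choice $\eta=\sqrt{nK_0}$ gives
$$|L(w)-\hat L(w)|\le\rho\,\mathbb E\|u\|^3+11\zeta+26\sqrt{K_0/n}\qquad\text{whenever }K\le K_0.\tag{5}$$
If this $\eta$ exceeds $n/16$, then (5) is trivial.

With $\zeta=0$ and $W\le2$, the right side of (4) is that of (3) with the trace term deleted, up to absolute constants. Its left side is the two-sided gap of the model itself. This holds for every prior and posterior covariance, provided smoothness holds on $w+4D$ rather than only on $w+D$. A union bound over dyadic $\eta$ also gives a fast rate: the last two terms of (4) become $O(\sqrt{WK/n}+K/n)$, after adding $O(\log\log n)$ to $K$.

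The closest decomposition is that of Lemire Paquin et al. (2026). They control the Jensen gap $f(w)-A_1f$ by Rademacher complexity, using smoothness on each example. The functional $\Lambda$ is a second-order counterpart of that gap. Lemma 5 is in the spirit of the luckiness framework (Shawe-Taylor et al., 1998) and of Occam's hammer (Blanchard and Fleuret, 2007). Nagarajan and Kolter (2019) also transfer training properties to test data, but their properties hold example by example, while ours concerns only the average.

## 5. Bounded Perturbations

### 5.1 Uniform Distribution

A uniform prior on $B(\tau)$ gives our main theorem. For $\chi\in\{0,1\}$ define
$$h=(\rho m\sqrt n)^{-1/3},\qquad\sigma_i=\min\Big(\kappa_i,\ \max\big(h,\ \chi\kappa_i\sqrt{m/n}\big)\Big),\tag{6}$$
with $h=\infty$ when $\rho=0$.

**Theorem 7.** *There is an absolute constant $C$ with the following property. Fix $\tau$. With probability at least $1-\delta$, for all $w,\kappa,\rho$ such that $|w_i|+\kappa_i\le\tau_i$ for all $i$ and $\hat L$ is $\rho$-Hessian Lipschitz on $w+B(\kappa)$,*
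$$|L(w)-\hat L(w)|\le C\sqrt{\frac{m+\sum_i\log(\tau_i/\sigma_i)+\log(1/\delta)}{n}},\tag{7}$$
*where $\sigma$ is given by (6) with $\chi=0$. If $\hat L$ is also convex on $w+B(\kappa)$, one may take $\chi=1$.*

The proof is in Appendix C. We compare the result with Theorem 2 in three ways.

*The right side is never larger in order.* If $H_{ii}\ge0$, then
$$\sigma_i^*\le\min(\kappa_i,\,3h^{3/2}\kappa_i^{-1/2})\le3^{2/3}\min(\kappa_i,h)\le3^{2/3}\sigma_i,$$
where we used $\min(x,y)\le x^{1/3}y^{2/3}$.

*It can be smaller by an unbounded factor.* Suppose $\hat L$ is locally quadratic with a fixed positive definite Hessian. As $n$ grows, Theorem 2 has order $\sqrt{\log n/n}$, while (7) has order $1/\sqrt n$.

*Theorem 2 is a consequence.* Let $u$ be uniform on $B(\sigma^*)$, and apply (7) at $w+u$ with half-widths $\kappa_i'=\kappa_i-|u_i|$. The corresponding scales satisfy $\sigma_i'\ge\sigma_i\kappa_i'/\kappa_i$, and $\mathbb E\log(\kappa_i/\kappa_i')\le1$. Average over $u$ using Jensen's inequality. It remains to use $\mathbb E_u\hat L(w+u)\le\hat L(w)+\frac12\sqrt{m/n}$, which follows from (2), the definition of $\sigma^*$, and $\|u\|^3\le\sqrt m\sum_i\kappa_iu_i^2$.

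### 5.2 Truncated Gaussian

For Euclidean neighborhoods, the additive term $m$ disappears.

**Corollary 8.** *Fix $R,r>0$ and $\zeta\ge0$. With probability at least $1-\delta$, for all $\|w\|\le R$ and $\rho\ge0$ such that $\hat L$ is $(\rho,\zeta)$-smooth on the closed ball of radius $4r$ around $w$,*
$$|L(w)-\hat L(w)|\le\rho r^3+11\zeta+26\sqrt{\frac{m\log(1+2R^2/r^2)+\log(16/\delta)}{n}}.$$

**Proof.** Put $s^2=r^2/(2m)$ and $x=2R^2/r^2$. Let $u$ be $N(0,s^2I)$ conditioned on the ball $D=\{\|u\|\le r\}$. This ball has Gaussian mass at least $1/2$ by Markov's inequality. With $\pi=N(0,(1+x)s^2I)$,
$$KL(w+u\|\pi)\le\log2+\frac m2\log(1+x)+\frac{R^2+\mathbb E\|u\|^2}{2(1+x)s^2}-\frac{\mathbb E\|u\|^2}{2s^2}.$$
The last two terms total at most $\frac m2\cdot\frac x{1+x}\le\frac m2\log(1+x)$. Apply (5). ∎

The complexity term has the same form as in Foret et al. (2021), but their assumption on the expected loss is not needed. With $\rho=0$, their sharpness term is replaced by a bound $\zeta$ on the distance from $\hat L$ to a quadratic on the larger ball.

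The gain over (3) can be polynomial. Take $\rho=\zeta=0$, $H=I/(16r^2)$ and $\|w\|=R$, and put $\beta=(R/r)\sqrt{m/n}<1$. With a Gaussian prior and posterior of equal variance, balancing the trace and the divergence in (3) gives order $\beta^{2/3}$. Corollary 8 gives order $\beta+n^{-1/2}$ at fixed confidence.

In the fast-rate form of (4), curvature enters through $W$. For the perturbation above, its product with the weight-dependent part of $K$ contributes $O(\sqrt{R^2(\operatorname{tr}H)_+/n})$. This has the form of the leading term of Zhang et al. (2024), with the empirical trace at $w$ in place of a supremum over all weights and examples.

## 6. On the Optimality of the Bound

The scales (6) cannot be improved, with or without convexity.

**Theorem 9.** *There is an absolute constant $c>0$ with the following property. Let $m,n\ge1$, $\rho>0$, $\chi\in\{0,1\}$, and $\tau_i\ge24\kappa_i>0$ for all $i$. Define $\sigma$ by (6). There is a learning problem with loss in $[0,1]$ for which, with probability at least $1/12$, some $w$ satisfies all of the following:*

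1. *$\tau_i/2\le w_i\le\tau_i-\kappa_i$ for all $i$.*
2. *$\hat L$ is $\rho$-Hessian Lipschitz on $w+B(\kappa)$, and is convex there if $\chi=1$.*
3. *For every centered random vector $u\in B(\kappa)$, including $u=0$,*
$$\mathbb E_uL(w+u)-\hat L(w)\ge c\min\left(1,\sqrt{\frac{m+\sum_i\log(\tau_i/\sigma_i)}{n}}\right).$$

*If $\chi=0$, then $w$ is also a global minimizer of $\hat L$, and $\nabla^2\hat L(w)=0$.*

The proof is in Appendix D. The lower bound covers the perturbed loss of Theorem 2. It also covers the neighborhoods used there: for $\kappa_i=\gamma\tau_i+\epsilon$, the first property gives $\kappa_i/2\le\gamma|w_i|+\epsilon\le\kappa_i$. In this regime, no argument based only on these hypotheses can remove the dependence on $m$.

We can also determine the leading constant. Fix $m$, $\delta$, $\rho>0$ and $0<\kappa_i<\tau_i$. Call $w$ *admissible* if $|w_i|+\kappa_i\le\tau_i$ for all $i$ and $\hat L$ is $\rho$-Hessian Lipschitz on $w+B(\kappa)$. Let $\Gamma_n$ be the infimum of all $\Gamma$ such that, for every learning problem, with probability at least $1-\delta$ every admissible $w$ has $|L(w)-\hat L(w)|\le\Gamma$.

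**Theorem 10.** *As $n\to\infty$,*
$$\Gamma_n=(1+o(1))\sqrt{\frac{m\log n}{12\,n}}.$$
*The same holds if admissibility also requires convexity on $w+B(\kappa)$.*

The proof is in Appendix E. For a uniform prior and a fixed positive definite $H$, no posterior in (3) attains this constant. A trace term of size $O(\sqrt{\log n/n})$ forces $\mathbb E\|u\|^2\le n^{-1/2+o(1)}$. Gaussians maximize entropy at a given second moment, so $KL\ge(m/4-o(1))\log n$. Even the sharp Hoeffding penalty $\sqrt{KL/(2n)}$ is then at least $(1-o(1))\sqrt{m\log n/(8n)}$.

## 7. Conclusion

Local smoothness of the averaged training loss controls the gap of the unperturbed model, and the Hessian term in second-order PAC-Bayes bounds can be cancelled. In the setting of Wang et al. (2018), this gives the optimal order and the exact asymptotic constant.

The finite-sample constants are not optimized. The lower bounds range over all bounded losses, and in the convex case the bad point need not be stationary. Curvature may therefore still help for particular architectures or algorithms, and for fast rates near zero training loss.

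## Appendix A. Proof of Lemma 5

Partition $\mathbb R^m$ into countably many half-open cubes $C_j$, small enough that $C_j-C_j\subset D$. Let $\mathcal E_j(\rho)$ be the set of samples whose empirical loss is $(\rho,\zeta)$-smooth on $C_j+2D$. These sets increase with $\rho$.

For an integer $r\ge0$, take the union of those $\mathcal E_j(\rho)$ with $\mathbb P^*(\mathcal E_j(\rho))\le4^{-r}$. It is empty or the union of an increasing sequence. Outer probability is continuous along increasing sequences, so the union lies in a measurable set $F_{j,r}$ of probability at most $4^{-r}$. The variable
$$Z=\sum_j\pi(C_j)\sum_{r\ge0}2^r\,\mathbf 1_{F_{j,r}}$$
has mean at most $2$. Thus $Z\le4/\delta$ with probability at least $1-\delta/2$.

Fix such a sample $S$, and suppose $\hat L_S$ is $(\rho,\zeta)$-smooth on $w+4D$. We may assume $\pi(w+D)>0$. If $C_j$ contains a point $v\in w+D$, then
$$w+D\subset v+2D\subset C_j+2D\subset v+3D\subset w+4D.$$
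Hence $S\in\mathcal E_j(\rho)$ and $\mathbb P^*(\mathcal E_j(\rho))\le p(w,\rho)$.

Whenever $p(w,\rho)\le4^{-r}$, it follows that $S\in F_{j,r}$ for every $C_j$ meeting $w+D$. Therefore $2^r\pi(w+D)\le Z\le4/\delta$. There is thus a largest $r\ge0$ with $p(w,\rho)\le4^{-r}$, and for this $r$,
$$p(w,\rho)>4^{-r-1}\ge\big(\delta\,\pi(w+D)/8\big)^2.\qquad∎$$

## Appendix B. Proof of Theorem 6

Put $\lambda=\eta/n\le1/16$ and $G=L-\hat L$. Let $\pi_2$ be the law of the midpoint of two independent draws from $\pi$. Apply Lemma 1 to $\pi$ and to $\pi_2$, each with failure probability $\delta/4$, and apply Lemma 5. All three conclusions hold with probability at least $1-\delta$.

Fix a sample in this event, and fix $w,\rho,u$ as in the theorem with $K<\infty$. Set
$$a=\tfrac\rho3\mathbb E\|u\|^3+4\zeta,\qquad V=L(w)+A_1L+2A_2L.$$

**The perturbed losses.** By additivity over products and data processing,
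$$KL\big(w+(u+u')/2\,\|\,\pi_2\big)\le2KL(w+u\|\pi).$$
Lemma 1 therefore gives
$$|A_1G|+2|A_2G|\le5K/\eta+\lambda V.\tag{8}$$

**The remainder.** Lemma 4 gives $|\Lambda\hat L|\le a$. Since $w+u\in w+D$, data processing gives $\log(1/\pi(w+D))\le KL(w+u\|\pi)$. Lemma 5 then yields $p(w,\rho)\ge e^{-2K}$.

Keep $w$, $\rho$ and the law of $u$ fixed, and draw a fresh sample $S'$. Then $\Lambda\hat L_{S'}$ is the mean of $n$ independent copies of $Y=\Lambda l(\cdot,z)$. This variable satisfies $\mathbb EY=\Lambda L$, $|Y|\le2$ and $\mathbb EY^2\le2\mathbb E|Y|\le2V$. By Lemma 4, followed by Markov's inequality and (1),
$$e^{-2K}\le\mathbb P\big(|\Lambda\hat L_{S'}|\le a\big)\le\exp\big(-\eta(|\Lambda L|-a)+2\eta\lambda V\big).$$
The second inequality holds for each fixed choice of $w$, $a$ and the law of $u$, so no union bound is involved. Rearranging gives
$$|\Lambda L|\le a+2K/\eta+2\lambda V.$$
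Since $G(w)=2A_2G-A_1G+\Lambda L-\Lambda\hat L$, we obtain
$$|G(w)|\le2a+7K/\eta+3\lambda V.\tag{9}$$

**Replacing $V$ by an empirical quantity.** We have
$$\hat L(w)+A_1\hat L+2A_2\hat L=2W-\Lambda\hat L\le2W+a.$$
Adding (8) and (9) gives $V\le2W+3a+12K/\eta+4\lambda V$. As $\lambda\le1/16$,
$$3\lambda V\le4\lambda(2W+3a+12K/\eta)\le8\lambda W+\tfrac34a+3K/\eta.$$
Substituting in (9) gives $|G(w)|\le\frac{11}4a+10K/\eta+8\lambda W$, which implies (4). ∎

## Appendix C. Proof of Theorem 7

Put $t=\sqrt{m/n}$. We may assume $t\le1$, since otherwise (7) is trivial.

**A quadratic approximation.** We claim that under the hypotheses, $\hat L$ is $(0,2t)$-smooth on $w+B(\sigma)$. Let $J=\{i:\sigma_i\le h\}$. Write $x\in B(\sigma)$ as $x'+x''$, where $x'$ is supported on $J$ and $x''$ on its complement. Let $q$ be the second-order Taylor polynomial of $\hat L(w+\cdot)$ at zero. If $\rho>0$, then (2) gives
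$$|\hat L(w+x')-q(x')|\le\tfrac\rho6(\sqrt m\,h)^3=t/6.$$
If $\rho=0$, this error is zero.

If $x''\ne0$, then $\chi=1$, and $\sigma_i=t\kappa_i$ for $i\notin J$. With $y=w+x'$, both points $y\pm x''/t$ lie in $w+B(\kappa)$. Convexity and $0\le\hat L\le1$ give
$$\hat L(y\pm x'')\le(1-t)\hat L(y)+t\hat L(y\pm x''/t)\le\hat L(y)+t.$$
They also give $\hat L(y+x'')\ge2\hat L(y)-\hat L(y-x'')\ge\hat L(y)-t$.

In all cases $|\hat L(w+x)-q(x')|\le2t$. Since $x\mapsto q(x')$ is a polynomial of degree at most two, the claim follows.

**A union bound over boxes.** For $k\in\{1,2,\dots\}^m$ write $|k|=\sum_ik_i$. Let $D_k$ be the centered box with half-widths $\tau_i2^{-k_i}$, and let $\pi$ be uniform on $B(\tau)$. Apply (5) with $D=D_k$, $\zeta=2t$, failure probability $\delta2^{-|k|}$, and
$$K_0=2|k|\log2+\log(8/\delta).$$
The failure probabilities sum to $\delta$.

Given $w,\kappa,\rho$, choose the least $k_i$ with $\tau_i2^{-k_i}\le\sigma_i/4$. Then $4D_k\subset B(\sigma)$ and $2^{k_i}<8\tau_i/\sigma_i$. Let $u$ be uniform on $D_k$. Since $w+D_k\subset B(\tau)$, we have $KL(w+u\|\pi)=|k|\log2$, and so $K=K_0$. By the claim, (5) applies with Lipschitz constant zero:
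$$|L(w)-\hat L(w)|\le22\sqrt{\frac mn}+26\sqrt{\frac{2\sum_i\log(8\tau_i/\sigma_i)+\log(8/\delta)}{n}}.\qquad∎$$

## Appendix D. Proof of Theorem 9

We attach independent signs to disjoint bumps. This is a standard lower-bound device; see Feldman (2016) for a related packing construction. The task here is to keep the empirical loss smooth and convex at the scales (6). Put
$$t=\sqrt{m/n},\qquad M=\sum_i\log(\tau_i/\sigma_i)\ge m\log24,\qquad\alpha=\sqrt{M/m}\ge1.$$

**Bumps.** Fix a smooth $\varphi:\mathbb R\to[0,1]$ that equals one near zero and vanishes on $[1,\infty)$. Let $\psi(y)=\varphi(\|y\|^2)$. By the chain rule,
$$\|\nabla^2\psi\|\le2\|\varphi'\|_\infty+4\|\varphi''\|_\infty,\qquad\|\nabla^3\psi\|\le12\|\varphi''\|_\infty+8\|\varphi'''\|_\infty.$$
Let $b\ge1$ be an absolute constant bounding both. Define
$$s_i=3b\sqrt\alpha\,\max(h,\chi\sqrt t\,\kappa_i),\qquad P=\operatorname{diag}\big(1/(\sqrt m\,s_i)\big).$$

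**Packing.** Inside $\prod_i[\tau_i/2,\tau_i]$, place $\prod_i\lfloor\tau_i/(12\kappa_i)\rfloor$ disjoint open boxes with half-widths $3\kappa_i$. Call them cells. Each factor in this product is at least $\max(2,\tau_i/(24\kappa_i))$.

In the cell with center $v$, choose a maximal set of points $x_j\in v+B(\kappa)$ with $\|P(x_j-x_{j'})\|\ge2$ for $j\ne j'$. The sets $\{x:\|P(x-x_j)\|\le2\}$ cover $v+B(\kappa)$. Each meets it in volume at most
$$\int_{v+B(\kappa)}\exp\Big(4m-\sum_i\frac{(x_i-x_{j,i})^2}{s_i^2}\Big)dx\le e^{4m}\prod_i2\min(\kappa_i,s_i).$$
So the logarithm of the number of points in a cell is at least $\sum_i\log_+(\kappa_i/s_i)-4m$.

For either value of $\chi$,
$$\log_+\frac{\kappa_i}{\max(h,\chi\sqrt t\,\kappa_i)}\ge\frac12\log_+\frac{\kappa_i}{\max(h,\chi t\kappa_i)}=\frac12\log\frac{\kappa_i}{\sigma_i}.$$
With $C_1=4+\log(72b)$, the total number $N$ of points therefore satisfies
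$$\log N\ge\frac M2-\frac m4\log\frac Mm-C_1m\ge\frac M4-C_1m.$$
Also $\log N\ge m\log2$. Together these give $\log N\ge c_1M$ for an absolute $c_1\in(0,1/2]$. If $N>e^M$, keep only $\lfloor e^M\rfloor$ points. We then have $N\ge2$ and $c_1M\le\log N\le M$.

**The learning problem.** Let an example $z$ be uniform on $\{-1,1\}^N$. On the cell with center $v$, set
$$l(x,z)=\frac14+\frac\chi{18m}\sum_i\frac{(x_i-v_i)^2}{\kappa_i^2}+\frac14\sum_{j:\,x_j\text{ in the cell}}z^{(j)}\,\psi\big(P(x-x_j)\big).$$
Outside the cells, set $l=1/4$. The quadratic term is at most $1/2$, and at most one bump is nonzero at any point. Hence $l\in[0,1]$. The sample means $\xi_j$ of the coordinates $z^{(j)}$ are independent.

**Smoothness and convexity.** By Hoeffding's inequality, $\max_j|\xi_j|\le2\sqrt{M/n}=2\alpha t$, except with probability $2Ne^{-2M}\le1/12$. On this event, within each cell,
$$\|\nabla^3\hat L\|\le\frac{\alpha t}2\,b\,\|P\|^3\le\frac{\alpha tb}{54\,b^3\alpha^{3/2}m^{3/2}h^3}\le\rho,$$
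because $t=\rho m^{3/2}h^3$. If $\chi=1$, then also
$$\nabla^2\hat L\succeq\operatorname{diag}\Big(\frac1{9m\kappa_i^2}-\frac{\alpha tb}{2ms_i^2}\Big)\succeq0,$$
because $s_i^2\ge9b^2\alpha t\kappa_i^2$. Each box $x_j+B(\kappa)$ lies in its cell. So properties 1 and 2 hold at every $x_j$.

**A large deviation.** Let $k=\min(n,\max(1,\lfloor\log N/\log11\rfloor))$. Then $k\ge c_2\min(n,M)$ for an absolute $c_2>0$. Following the blocking argument of Montgomery-Smith (1990), split the sample into $k$ blocks, each of size at least $n/(2k)$.

A sum $X$ of $d$ independent signs has $\mathbb EX^2=d$ and $\mathbb EX^4\le3d^2$. The Paley–Zygmund inequality and symmetry give $\mathbb P(X\le-\sqrt d/2)\ge3/32>1/11$. Applying this to every block,
$$\mathbb P\big(\xi_j\le-\sqrt{k/(8n)}\big)\ge11^{-k}.$$
Thus $\min_j\xi_j\le-\sqrt{k/(8n)}$ with probability at least $1-(1-11^{-k})^N$. This is at least $1-1/e$ if $N\ge11$, and at least $21/121$ if $2\le N<11$. The deviation and the smoothness event therefore hold together with probability at least $21/121-1/12>1/12$.

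Take $w=x_j$ for an index minimizing $\xi_j$. The expected loss is convex on the cell, so Jensen's inequality gives
$$\mathbb E_uL(w+u)-\hat L(w)\ge L(w)-\hat L(w)=-\xi_j/4\ge\tfrac14\sqrt{k/(8n)}.$$
Since $M\ge m$, this proves property 3. If $\chi=0$, then $\hat L$ is constant near $w$ and attains its global minimum there. ∎

## Appendix E. Proof of Theorem 10

We prove the upper bound without convexity and the lower bound with convexity. Implied constants may depend on $m,\rho,\kappa,\tau,\delta$, but not on the learning problem.

**Upper bound.** Apply Lemma 5 with $\zeta=0$, $D=B(\kappa/4)$ and $\pi$ uniform on $B(\tau)$. With probability at least $1-\delta/2$, every admissible $w$ has $p(w,\rho)\ge p_0$, where $p_0>0$ does not depend on $n$.

Let $s=n^{-1/6}$, $k=\lceil\log n\rceil$ and $\mathcal G=(s/k)\mathbb Z^m\cap B(\tau)$. Then $\log|\mathcal G|=(m/6+o(1))\log n$. By Hoeffding's inequality, with probability at least $1-\delta/2$,
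$$\max_{\mathcal G}|L-\hat L|\le\sqrt{\frac{\log(4|\mathcal G|/\delta)}{2n}}=(1+o(1))\sqrt{\frac{m\log n}{12n}}.\tag{10}$$

Work on both events. For an admissible $w$, choose a lattice point $x_0$ with $\|w-x_0\|_\infty\le s/k$. For large $n$, the nodes $x_0+s\{-1,0,1\}^m$ lie in $\mathcal G\cap(w+D)$. Let $Tf$ be the value at $w$ of the tensor-product quadratic interpolant of $f$ on these nodes.

In one dimension, the interpolation weights at relative position $y\in[-1,1]$ are $y(y-1)/2$, $1-y^2$ and $y(y+1)/2$. Their absolute values sum to at most $1+|y|$. Hence the absolute weights of $T$ sum to at most $(1+1/k)^m=1+o(1)$.

The functional $\Lambda'f=f(w)-Tf$ vanishes on quadratics. By (2), $|\Lambda'f|=O(s^3)=O(n^{-1/2})$ whenever $f$ is $\rho$-Hessian Lipschitz on $w+D$. This applies to $\hat L$, and it applies to a fresh $\hat L_{S'}$ with probability at least $p_0$. Now $\Lambda'\hat L_{S'}$ is an average of independent variables with mean $\Lambda'L$, each bounded by $1+2^m$. Hoeffding's inequality therefore forces $|\Lambda'L|=O(n^{-1/2})$. Consequently,
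$$|L(w)-\hat L(w)|\le(1+1/k)^m\max_{\mathcal G}|L-\hat L|+O(n^{-1/2}),$$
and (10) completes the upper bound.

**Lower bound.** Fix $\theta\in(0,1)$, and now put $s=n^{-1/6}\log n$. Let $x_1,\dots,x_N$ be the points of $2s\mathbb Z^m\cap B(\tau-\kappa)$, so that $\log N=(m/6+o(1))\log n$. With $\psi$, $z$ and $\xi_j$ as in Appendix D, define on $B(\tau)$
$$l(x,z)=\theta\frac{\|x\|^2}{\|\tau\|^2}+\frac{1-\theta}2\Big(1+\sum_jz^{(j)}\psi\big((x-x_j)/s\big)\Big),$$
and set $l=0$ elsewhere. Then $l\in[0,1]$.

With probability tending to one, $\max_j|\xi_j|=O(\sqrt{\log n/n})$. The second and third derivatives of the bump part of $\hat L$ are then $O(s^{-3}\sqrt{\log n/n})=o(1)$. So for large $n$, $\hat L$ is convex and $\rho$-Hessian Lipschitz on $B(\tau)$, and every $x_j$ is admissible.

The moderate deviation principle for means of independent signs (Dembo and Zeitouni, 1998, Theorem 3.7.1) states that
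$$\log\mathbb P(\xi_j\le-y_n)=-(1+o(1))\,ny_n^2/2$$
whenever $y_n\to0^+$ and $ny_n^2\to\infty$. For $y_n=(1-\theta)\sqrt{2\log N/n}$, this probability is $N^{-(1-\theta)^2+o(1)}$. By independence, with probability tending to one some $j$ has $\xi_j\le-y_n$. At that point,
$$L(x_j)-\hat L(x_j)\ge\frac{1-\theta}2\,y_n=\big((1-\theta)^2+o(1)\big)\sqrt{\frac{m\log n}{12n}}.$$
Since $\theta$ was arbitrary, the proof is complete. ∎
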